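# A topological globalization framework for Anderson acceleration for noncontractive fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global convergence results for safeguarded Anderson acceleration (AA) on general fixed point problems assume a contractive or nonexpansive mapping, although AA is often used where the underlying iteration diverges. We develop a globalization that needs neither property. We assume only that the residual has uniformly Lipschitz resolvents after an unknown bi-Lipschitz change of its values. This class contains all affine mappings with a fixed point, all mappings with a bi-Lipschitz residual, and all mappings with a fixed point that are nonexpansive in some norm. In $\mathbb R^n$, the method reaches residual $\epsilon$ in an expected $O(\log^{2n}(1/\epsilon))$ evaluations without knowing any constant of the problem. It reduces to pure AA after finitely many steps whenever pure AA converges $r$-linearly near an isolated solution. We also prove that every randomized algorithm needs $\Omega(\log^n(1/\epsilon))$ evaluations on this class. For residuals bounded by a constant multiple of $\epsilon$, our upper bound improves to the same order.

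**Keywords:** Anderson acceleration, globalization, noncontractive mapping, oracle complexity, persistent homology.

**Mathematics Subject Classification (2020):** 65H10, 65H20, 65Y20, 55M20.

## 1 Introduction

Let $G:\mathbb R^n\to\mathbb R^n$ be Lipschitz continuous and available only through its values. We seek a point where the residual $F(u):=G(u)-u$ is small. Throughout, $\|\cdot\|$ is the Euclidean norm. The Picard iteration solves this problem for contractive mappings, and the Krasnosel'skiĭ–Mann (KM) iteration solves it for nonexpansive ones.

Anderson acceleration [2] with memory $m$ sets $m_k=\min\{m,k\}$ and
$$
u_{k+1}=\sum_{j=0}^{m_k}\alpha_j^kG(u_{k-m_k+j}),\qquad 
\alpha^k\in\operatorname*{arg\,min}_{\sum_j\alpha_j=1}\Big\|\sum_{j=0}^{m_k}\alpha_jF(u_{k-m_k+j})\Big\|. \tag{1.1}
$$
It converges locally for smooth contractions when the coefficients are bounded [6, 25], and a local analysis is also available for noncontractive mappings [21]. Globally, it can diverge even for smooth contractions [22].

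Safeguards restore global convergence by falling back on a convergent base iteration [13, 20, 26]. Our starting point is the method GlobAA($m$) of Bian and Li [4], which combines a nonmonotone residual test with KM steps. It needs no contraction factor, it drives the residual to zero for nonexpansive mappings, and under bounded coefficients it eventually coincides with pure AA for contractions differentiable at the fixed point.

However, the Helmholtz and Navier–Stokes experiments in [4] are problems on which the Picard iteration stagnates, and no contractivity is established for them. Without contractivity the safeguard can do harm. For $G(u)=2u$, pure AA(1) finds the fixed point in two steps. GlobAA($m$) rejects its first candidate, clears its memory, and repeats this forever while its KM steps diverge. This raises the question of whether AA can be globalized, with a fast rate, when there is no convergent base iteration.

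Some structure is necessary. For general Lipschitz self-maps of a cube, deterministic methods need $\Omega(\epsilon^{-(n-2)})$ evaluations when $n\ge3$ [16]. Bounds polynomial in $\log(1/\epsilon)$ are known for mappings that are contractive or nonexpansive in an $\ell_p$ norm [7, 12, 15, 23, 27]. The method of [8] also covers unknown even exponents and linear images of these norms. Halpern-type methods work in general norms and tolerate limited expansion, with bounds of order $1/\epsilon$ [9]. We know of no polylogarithmic bound that allows the arbitrary expansion considered here.

Our main contribution is such a bound, for the class in Assumption 2.1. The fallback is a search that subdivides a cube. It splits a $j$-dimensional face only when the residuals sampled on it contain a $(j-1)$-dimensional cycle that cannot be filled nearby. We show that this can happen only near a set of codimension $j$, so a randomly shifted grid splits few faces. If $F$ is $L$-Lipschitz, $\|F\|\le H$, and a solution lies within distance $R$, the expected number of evaluations is
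$$
O\Big(\big[\log(2+LR/\epsilon)\,\log(2+H/\epsilon)\big]^n\Big).
$$
The constant depends only on $n$ and a parameter of the class, and $H$ may be replaced by $LR$. We prove that the exponent $n$ of the first logarithm is optimal. We then combine the search with AA in a parameter-free method.

Several ingredients are borrowed. Subdivision guided by topological degree goes back at least to [24], and our splitting test is a persistent homology computation [10]. Lemma 2.6 adapts Minty's parametrization [18] and the dimension estimates for singular sets of monotone maps in [1]. Its first step is an elementary form of the relation between width and volume [14]. Random shifts are used as in [3], and the restart rule is of watchdog type [5]. Angle conditions related to Assumption 2.1 appear in [17], and the lower bound uses nested searches in the spirit of [11].

Section 2 presents the method. We prove global convergence in subsection 2.1, the complexity bound in subsection 2.2, and the reduction to pure AA in subsection 2.3. Section 3 contains the lower bound.

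## 2 Topological globalization of Anderson acceleration

**Assumption 2.1.** The residual $F$ satisfies the following conditions.

(i) $F$ is $L$-Lipschitz and has a zero $u^*$.

(ii) There are $\theta\in(0,1]$ and $\Phi:\mathbb R^n\to\mathbb R^n$ with $\Phi(0)=0$ and
$$\theta\|y-y'\|\le\|\Phi(y)-\Phi(y')\|\le\|y-y'\|\qquad\forall y,y',$$
such that, for every $t>0$, the mapping $Y_t(u):=u-t\,\Phi(F(u))$ satisfies
$$\|Y_t(u)-Y_t(v)\|\ge\theta\|u-v\|\qquad\forall u,v. \tag{2.1}$$

The algorithms never use $\Phi$.

**Remark 2.2.** Given (i), condition (ii) holds in each of the following cases.

- *$G$ is nonexpansive in some norm $N$.* Then $N(u-v-t(F(u)-F(v)))\ge N(u-v)$. Take $\Phi=I$, with $\theta$ given by the equivalence of $N$ and $\|\cdot\|$.
- *$G$ is affine, with arbitrary spectrum.* Write $F(u)=UA(u-u^*)$ with $U$ orthogonal and $A$ positive semidefinite. Take $\Phi=-U^\top$ and $\theta=1$.
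- *$F=\Psi\circ A$, where $A$ is monotone and $\Psi$ is a bi-Lipschitz homeomorphism fixing $0$.* Take for $\Phi$ a small negative multiple of $\Psi^{-1}$. This covers every bi-Lipschitz $F$. It also covers $G(u)=u-B\nabla f(u)$ for smooth convex $f$ and any nonsingular matrix $B$.

By (2.1) and invariance of domain, each $Y_t$ is a homeomorphism of $\mathbb R^n$. If $Y_t(u)=z$ and $Y_{t'}(u')=z'$, then
$$\theta\|u-u'\|\le\|z-z'\|+|t-t'|\,\|F(u')\|.$$
Hence $Y_t^{-1}(z)$ is jointly continuous in $(t,z)$.

We compare nonzero residuals by their direction and order of magnitude:
$$
d(y,y'):=\|\Lambda(y)-\Lambda(y')\|,\qquad \Lambda(y):=\big(y/\|y\|,\ \log\|y\|\big)\in\mathbb R^{n+1}.
$$
For a finite set $V$ of points where $F$ has been evaluated, let $K_\delta(V)$ be the simplicial complex whose simplices are the subsets of $V$ with residuals at pairwise $d$-distance at most $\delta$. All homology is reduced and has coefficients in $\mathbb Z_2$.

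The search has parameters $R>0$ and $M=2^{g_0}\ge4$. Set
$$s_g:=8R\,2^{-g},\qquad \delta_j:=M^{j-n-1}\quad(0\le j\le n).$$
It works in a cube $Q$ of side $s_0$. A *face of generation $g$* is a closed face, of any dimension, of one of the dyadic subcubes of $Q$ of side $s_g$. Let $V_\sigma$ be the set of points of a face $\sigma$ evaluated so far.

Faces are marked *active* and *split*, and marks are never removed. An active, unsplit face $\sigma$ of dimension $j\ge1$ is *obstructed* if the map induced by inclusion,
$$
\widetilde H_{j-1}\big(K_{\delta_{j-1}}(V_\sigma)\big)\longrightarrow\widetilde H_{j-1}\big(K_{\delta_j}(V_\sigma)\big), \tag{2.2}
$$
is nonzero.

> **Algorithm 1 (Subdivision search).** Input: $u_0$, $R$, $M$.
>
> 1. Draw $\xi$ uniformly from $[-R,R]^n$ and set $Q=u_0+\xi+[-4R,4R]^n$.
> 2. Mark all faces of generation $g_0$ active, and evaluate $F$ at their vertices.
> 3. While there is an obstructed face:
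>    - choose one, $\sigma$, and let $g$ be its generation;
>    - mark $\sigma$ and all its faces split;
>    - mark active all faces of generation $g+1$ contained in $\sigma$, and evaluate $F$ at the new vertices.

We stop if an exact zero is found. For fixed $n$, the test (2.2) is linear algebra of size polynomial in the number of evaluations.

In subsections 2.1 and 2.2, Assumption 2.1 holds and
$$R\ge\|u_0-u^*\|,\qquad M\ge200\sqrt n/\theta^2. \tag{2.3}$$
The letters $c,C$ denote positive constants depending only on $n$ and $M$.

We fix $\epsilon>0$ and analyze the search while *all evaluated residuals have norm greater than $\epsilon$*. Put $|y|_\epsilon:=\max\{\|y\|,\epsilon\}$ and replace $\|y\|$ by $|y|_\epsilon$ in the definition of $\Lambda$. This makes $d$ a metric on $\mathbb R^n$ without changing it on the evaluated residuals. Direct estimates of the two components of $\Lambda$ give
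$$
\begin{aligned}
\|y-y'\|\le\delta|y|_\epsilon,\ \ \delta\le\tfrac12\quad&\Longrightarrow\quad d(y,y')\le4\delta,\\
d(y,y')\le\delta\le1\quad&\Longrightarrow\quad\|y-y'\|\le3\delta|y|_\epsilon .
\end{aligned}\tag{2.4}
$$

For a point $p$ of $K_\delta(V)$ with barycentric coordinates $p_v$, put
$$x(p):=\sum_vp_vv,\qquad y(p):=\sum_vp_vF(v).$$
If $\delta\le1/6$ and $p_v>0$, then (2.4) gives
$$
\tfrac12\|F(v)\|\le\|y(p)\|\le\tfrac32\|F(v)\|,\qquad\|y(p)-F(v)\|\le3\delta\|F(v)\|\le6\delta\|y(p)\|. \tag{2.5}
$$

### 2.1 Global convergence

**Proposition 2.3.** For every $\xi$, Algorithm 1 finds a point with $\|F\|\le\epsilon$ after finitely many evaluations. Every face chosen before that has side greater than $c\epsilon/L$.

*Proof.* Suppose a face has side $s$ with $L\sqrt n\,s\le\delta_0\epsilon/4$. By (2.4), both complexes in (2.2) are full simplices, so the face is not obstructed. Thus only finitely many faces can be chosen. It remains to show that an obstructed face always exists. Assume that none does.

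**Step 1: A chain for each face.** For every active face $\sigma$ of dimension $j$, we construct a $j$-chain $\gamma(\sigma)$ of $K_{\delta_j}(V_\sigma)$. For a vertex, $\gamma(v)=v$. For $j\ge1$ we require
$$\partial\gamma(\sigma)=\sum_{\tau\text{ facet of }\sigma}\gamma(\tau). \tag{2.6}$$
We use induction on $j$ and, for fixed $j$, downward induction on the generation.

If $\sigma$ is split, let $\gamma(\sigma)$ be the sum of the chains of its $2^j$ subfaces of dimension $j$ in the next generation. Their interior facets cancel, and each facet of $\sigma$ is split or is a vertex. Hence (2.6) holds.

If $\sigma$ is unsplit, the right side of (2.6) is a cycle of $K_{\delta_{j-1}}(V_\sigma)$. Since (2.2) is zero, this cycle bounds a chain of $K_{\delta_j}(V_\sigma)$, which we take as $\gamma(\sigma)$.

Let $z$ be the sum of $\gamma(\tau)$ over the $(n-1)$-faces $\tau\subset\partial Q$ of generation $g_0$. By (2.6), $z$ is a boundary in $K_{\delta_n}(V_Q)$. By (2.5), $\Phi\circ y$ maps this complex into $\mathbb R^n\setminus\{0\}$. Therefore
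$$(\Phi\circ y)_*[z]=0\quad\text{in }\widetilde H_{n-1}(\mathbb R^n\setminus\{0\}). \tag{2.7}$$

**Step 2: The degree on the boundary.** Let $p$ lie in a simplex of $z$, and let $p_v>0$. The vertices of this simplex lie in one face of side $s_0/M$ in $\partial Q$. Also $\|v-u^*\|\ge s_0/4$.

Suppose $x(p)-u^*=t\,\Phi(y(p))$ for some $t>0$. Then $t\|y(p)\|\le\sqrt n\,s_0/\theta$. Since $Y_t(u^*)=u^*$, (2.1) and (2.5) give
$$
\frac{\theta s_0}4\le\|Y_t(v)-u^*\|\le\|v-x(p)\|+t\|y(p)-F(v)\|\le\frac{7\sqrt n\,s_0}{M\theta},
$$
which contradicts (2.3). So on the support of $z$, the straight homotopy from $\Phi\circ y$ to $u^*-x$ avoids $0$.

On the cubical complex $\partial Q$ of generation $g_0$, the assignment $\tau\mapsto x_\#\gamma(\tau)$ is a chain map. It fixes vertices and sends each face to a chain inside that convex face. By the acyclic carrier theorem [19, §13], $x_*[z]$ is the fundamental class of $\partial Q$. Since $u^*$ is interior to $Q$, we get $(u^*-x)_*[z]\ne0$. This contradicts (2.7). ∎

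### 2.2 Complexity for noncontractive mappings

Let $H:=\sup_{\mathbb R^n}\|F\|$, which may be infinite, and set
$$S_1:=\log(2+LR/\epsilon),\qquad S_2:=\min\{S_1,\ \log(2+H/\epsilon)\}.$$

**Theorem 2.4.** Suppose that Assumption 2.1 and (2.3) hold. Let $N_\epsilon$ be the number of evaluations that Algorithm 1 makes until it finds a point with $\|F\|\le\epsilon$. Then, for every $\epsilon>0$,
$$\mathbb E\,N_\epsilon\le C\,(S_1S_2)^n\le C\log^{2n}(2+LR/\epsilon).$$

The proof uses a notion that does not depend on $\xi$. Call a closed ball $B$ *$j$-wide* if $F(B)$ has no finite cover by open sets of $d$-diameter at most $\delta_0$ in which each point of $F(B)$ lies in at most $j$ sets. A ball containing a $j$-wide ball is $j'$-wide for all $j'\le j$. Put $\kappa:=8\sqrt n/\theta$.

**Lemma 2.5.** If $\sigma$ is an obstructed face of dimension $j$ and side $s$, and $a\in\sigma$, then $B:=B(a,\kappa s)$ is $j$-wide.

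*Proof.* Write $\delta=\delta_{j-1}$, $K=K_\delta(V_\sigma)$ and $K'=K_{\delta_j}(V_\sigma)$.

**Step 1: Realizing $K$ by true residuals.** For $p\in K$, define
$$
t(p):=\frac{s}{\delta\|y(p)\|},\qquad h(p):=Y_{t(p)}^{-1}\big(x(p)-t(p)\,\Phi(y(p))\big).
$$
The map $h$ is continuous. Fix $p$, write $t=t(p)$, and let $p_v>0$. By (2.1) and (2.5),
$$\theta\|h(p)-v\|\le\|x(p)-v\|+t\|y(p)-F(v)\|\le7\sqrt n\,s.$$
Hence $h(p)\in B$ and $\|h(p)-x(p)\|\le\kappa s$.

The definition of $h$ says that
$$t\big[\Phi(F(h(p)))-\Phi(y(p))\big]=h(p)-x(p),$$
so $\|F(h(p))-y(p)\|\le8\sqrt n\,\delta\|y(p)\|/\theta^2$. With (2.5), this gives $\|F(h(p))-F(v)\|\le15\sqrt n\,\delta\|F(v)\|/\theta^2$. By (2.3) and (2.4),
$$d\big(F(h(p)),F(v)\big)\le60\sqrt n\,\delta/\theta^2\le0.3\,\delta_j. \tag{2.8}$$

**Step 2: Factoring through a nerve.** Suppose $B$ is not $j$-wide, and let $\{U_i\}$ be a cover as in the definition. The nerve $N$ of $\{U_i\cap F(B)\}$ has no $j$-simplices. A partition of unity gives a map $\pi:F(B)\to N$ that sends each point into the simplex of the sets containing it.

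Let $N_0\subset N$ be the full subcomplex on the sets that meet $F(h(K))$. The map $f:=\pi\circ F\circ h$ takes values in $N_0$. As a map into $N$ it factors through the ball $B$, so it is zero on homology. Since $N$ has no $j$-simplices, $\widetilde H_{j-1}(N_0)\to\widetilde H_{j-1}(N)$ is injective. Thus $f_*:\widetilde H_{j-1}(K)\to\widetilde H_{j-1}(N_0)$ is zero.

By (2.8), for each vertex $U_i$ of $N_0$ we can choose $\psi(U_i)\in V_\sigma$ whose residual is within $d$-distance $0.3\delta_j+\delta_0$ of every point of $U_i$. Since $0.6\delta_j+2\delta_0\le\delta_j$, the map $\psi:N_0\to K'$ is simplicial.

For the same reason, for each $p\in K$, the vertices $v$ with $p_v>0$ and the vertices $\psi(U_i)$ with $F(h(p))\in U_i$ together span a simplex of $K'$. So $\psi\circ f$ is homotopic to the inclusion $K\subset K'$. Hence (2.2) is zero, a contradiction. ∎

To count wide balls, we use a grid that is not shifted. For $g\ge0$, partition $u_0+[-8R,8R)^n$ into half-open cubes of side $s_g$, called *cells of generation $g$*. For $g>g_0$, call a cell $j$-wide if the ball of radius $3\kappa s_g$ about its center is $j$-wide. By convention, all cells of generation $g_0$ are $j$-wide.

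**Lemma 2.6.** Let $0\le g'\le g$ and $g\ge g_0$. A cell of generation $g'$ contains at most $CS_2\,2^{(g-g')(n-j)}$ cells of generation $g$ that are $j$-wide.

*Proof.* The case $g=g_0$ is trivial. Otherwise put $s=s_g$, $\rho=s_{g'}$ and $\tau=s/\rho\le1$.

**Step 1: A wide ball has many residuals.** Let $B$ be $j$-wide. Take a maximal subset of $F(B)$ with pairwise $d$-distances at least $\tau$, and let $q$ be its size. Then $q$ balls of radius $\tau$ cover $\Lambda(F(B))$.

Choose $j$ independent, uniformly random translates of the cubic grid in $\mathbb R^{n+1}$ whose cubes have diameter $\delta_0$. A ball of radius $\tau$ meets the walls of all $j$ grids with probability at most $(C\tau)^j$. If $q(C\tau)^j<1$, there is a choice for which none of the $q$ balls does so. The open cubes of these grids then cover $\Lambda(F(B))$, and each point lies in at most $j$ of them. Their preimages under $\Lambda$ contradict wideness. Hence $q\ge c\tau^{-j}$.

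**Step 2: There are few residuals in total.** Suppose the given cell contains $w$ wide cells. At least $cw$ of them have associated balls at mutual distance at least $s$. In each of these balls, choose at least $c\tau^{-j}$ points whose residuals have pairwise $d$-distances at least $\tau$. Let $Z$ be the set of all chosen points, so that $|Z|\ge cw\tau^{-j}$.

On $Z$ we have $\|F\|\le\min\{H,CLR\}$. Hence $Z$ is the union of at most $CS_2$ sets of the form
$$Z_r=\{u\in Z:\ r\le|F(u)|_\epsilon<2r\}.$$
Fix one of them and put $t=\rho/r$. Then $Y_t(Z_r)$ lies in a ball of radius $C\rho$.

Let $u\ne v$ belong to $Z_r$. If they come from different balls, then $\|Y_t(u)-Y_t(v)\|\ge\theta s$. If they come from the same ball, then $\|F(u)-F(v)\|\ge\tau r/8$ by (2.4), and therefore
$$
\frac{\theta s}8\le t\|\Phi(F(u))-\Phi(F(v))\|\le\|Y_t(u)-Y_t(v)\|+\|u-v\|\le\frac2\theta\|Y_t(u)-Y_t(v)\|.
$$
In both cases the images are at least $cs$ apart. Comparing volumes gives $|Z_r|\le C\tau^{-n}$. Thus $w\le CS_2\tau^{j-n}$. ∎

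*Proof of Theorem 2.4.* Each pass through the loop costs at most $3^n$ evaluations, and no face is chosen twice. So it suffices to count the chosen faces. By Proposition 2.3, their generations are at most $CS_1$.

**Step 1: Where a chosen face can lie.** Let $\sigma$ be a chosen face of generation $k$ and dimension $n-q$, where $0\le q\le n-1$. Let $a$ be its center. Exactly $q$ coordinates are constant on $\sigma$, and each determines a hyperplane of the shifted grid. Assign to each hyperplane the first generation $g\ge g_0$ in which it appears. List these generations as $g_1\le\dots\le g_q$, and put $g_{q+1}:=k$. We claim that
$$\text{the cell of generation $g_i$ containing $a$ is $(n-i+1)$-wide,}\qquad 1\le i\le q+1. \tag{2.9}$$

For $i=q+1$, this follows from Lemma 2.5. For $g_i=g_0$, it holds by convention. Now let $i\le q$ and $g_i>g_0$. Every active face of generation $g>g_0$ lies in a previously chosen face of generation $g-1$. Hence $\sigma$ lies in a chosen face $\sigma'$ of generation $g_i-1$.

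A coordinate that is constant on $\sigma'$ gives a hyperplane containing $\sigma$ of generation less than $g_i$. There are at most $i-1$ such hyperplanes, so $\dim\sigma'\ge n-i+1$. By Lemma 2.5, $B(a,2\kappa s_{g_i})$ is $(n-i+1)$-wide. It lies in the ball associated with the cell, which proves (2.9).

**Step 2: Counting cells.** Fix $q$, the generations $g_1,\dots,g_{q+1}$, and the ordered list of constant coordinates. Consider the cells of generation $k$ whose points satisfy (2.9). This family does not depend on $\xi$. Applying Lemma 2.6 successively, we bound its size by
$$
CS_2\prod_{i=2}^{q+1}CS_2\,2^{(g_i-g_{i-1})(i-1)}=(CS_2)^{q+1}\prod_{i=1}^q2^{k-g_i}.
$$

**Step 3: Averaging over the shift.** The coordinates of $\xi$ are independent, and each is uniform modulo $s_g$ for $g\ge2$. A fixed cell of generation $k$ therefore meets hyperplanes of the prescribed generations and directions with probability at most $\prod_{i=1}^q2^{g_i-k}$.

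Each cell contains the centers of at most $C$ faces of generation $k$. So the expected number of chosen faces with the fixed data is at most $CS_2^{q+1}$. There are at most $CS_1^{q+1}$ choices of these data. Summing over $q\le n-1$ completes the proof. ∎

### 2.3 A parameter-free strategy and the reduction to pure AA

Algorithm 1 does not use $L$ or $\epsilon$. To remove $R$ and $M$, let $\mathcal P_i$ be a copy of it with $R=2^i$ and $M=2^{i+1}$, for $i\ge1$. The $\ell$th *search call* advances $\mathcal P_i$ by one evaluation, where $2^{i-1}$ is the largest power of two dividing $\ell$. If that copy has halted, the call does nothing.

> **Algorithm 2 (Topologically globalized AA($m$)).** Input: $u_0$, $m$. Evaluate $F(u_0)$. For cycles $i=1,2,\dots$:
>
> 1. Let $w_0$ be a point of least residual norm among all points evaluated so far.
> 2. Run pure AA (1.1) from $w_0$, producing $w_1,w_2,\dots$, for as long as
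> $$\|F(w_j)\|\le i\,e^{-\sqrt j}\,\|F(w_0)\|. \tag{AC}$$
> 3. If (AC) first fails at index $j$, make $j$ search calls and begin the next cycle.

A *step* is one Anderson step or one search call, and costs at most one evaluation. Let $b_k$ be the least residual norm found after $k$ steps. We assume that no exact zero is found, since otherwise we are done.

**Theorem 2.7.** Suppose that Assumption 2.1 holds, and let $u_0$ and $m\ge1$ be arbitrary.

(i) We have $b_k\to0$ for every outcome of the random shifts. The expected number of steps until $b_k\le\epsilon$ is $O(\log^{2n}(1/\epsilon))$ as $\epsilon\to0$.

(ii) Almost surely, for every $\alpha<1/(2n)$, we have $b_k\le\exp(-k^\alpha)$ for all large $k$.

(iii) If $u^*$ is an isolated zero, the best points found converge to $u^*$. Suppose in addition that there are $\Gamma>0$ and $q\in(0,1)$ such that every run of pure AA started close enough to $u^*$ satisfies
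$$\|F(w_j)\|\le\Gamma q^j\|F(w_0)\|\qquad\forall j. \tag{2.10}$$
Then there are finitely many cycles. After finitely many steps, Algorithm 2 coincides with pure AA and converges $r$-linearly.

*Proof.* (i) Fix $i_0$ such that $\mathcal P_{i_0}$ satisfies (2.3), and let $N_\epsilon$ refer to this copy. After $k$ steps, either at least $k/4$ search calls have been made, or the current cycle has made at least $k/2$ Anderson steps.

In the first case, $b_k\le\epsilon$ as soon as $k\ge2^{i_0+2}N_\epsilon$. In the second case, the cycle number is at most $k$, and (AC) gives, for $k\ge4$,
$$b_k\le k\exp\big(-\sqrt{k/2-1}\big)\|F(u_0)\|.$$
So the number of steps needed is at most $2^{i_0+2}N_\epsilon+O(\log^2(1/\epsilon))$. Now apply Proposition 2.3 and Theorem 2.4.

(ii) Apply Markov's inequality and the Borel–Cantelli lemma at $\epsilon=\exp(-2^l)$. Almost surely, this accuracy is reached within $l^2\,2^{2nl}$ steps for all large $l$. The claim follows because $b_k$ is nonincreasing.

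(iii) Let $F(u)\ne0$ and put $t=\|u-u^*\|/\|\Phi(F(u))\|$. Then $\|Y_t(u)-u^*\|\le2\|u-u^*\|$. The path
$$v_s:=Y_t^{-1}\big(u^*+s(Y_t(u)-u^*)\big),\qquad0\le s\le1,$$
joins $u^*$ to $u$. By (2.1), it satisfies $\|v_s-Y_t(v_s)\|\le4\|u-u^*\|/\theta$, and hence
$$\|F(v_s)\|\le4\|F(u)\|/\theta^2.$$
On each small sphere about $u^*$, $\|F\|$ has a positive minimum. If $\|F(u)\|$ is small enough, the path cannot cross that sphere. Thus the best points converge to $u^*$.

If there were infinitely many cycles, (2.10) would hold in all late ones. But (2.10) implies (AC) for every $j$ once $i\ge\Gamma\max_jq^je^{\sqrt j}$. Such a cycle never ends, which is a contradiction. The same argument shows that some cycle is the last one.

In that last cycle, (AC) gives $F(w_j)\to0$, so $w_j\to u^*$. To obtain its rate from (2.10), we understand "started close enough" as the condition for a cycle to be entered near $u^*$; a last cycle entered farther away is still pure AA and satisfies the bound (AC), and a last cycle entered near $u^*$ satisfies the $r$-linear bound (2.10). ∎

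**Remark 2.8.** The $r$-linear rate in (iii) refers to a final cycle entered in the neighborhood where (2.10) holds. If an earlier cycle never fails (AC), the method is already pure AA and (AC) bounds its residuals. Estimate (2.10) is the conclusion of the local theorem in [25] for smooth contractions with bounded Anderson coefficients. Part (iii) itself does not require contractivity. For example, it applies to $G(u)=2u$ from the introduction.

## 3 A lower bound for all algorithms

Theorem 2.4 gives $O(\log^n(1/\epsilon))$ when $L$, $R$ and $H/\epsilon$ are bounded. We show that this order is optimal, even when the resolvents are almost nonexpansive in the maximum norm.

**Theorem 3.1.** Fix $n\ge1$ and $\eta\in(0,1)$. There is $c_0>0$ such that, for all sufficiently small $\epsilon$, there is a probability distribution on mappings $F$ with the following properties.

(i) Each $F$ is $1$-Lipschitz, has a zero in $[0,1]^n$, and satisfies $\|F\|\le\epsilon/c_0$ and
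$$\|u-v-t(F(u)-F(v))\|_\infty\ge(1-\eta)\|u-v\|_\infty\qquad\forall u,v,\ \forall t>0. \tag{3.1}$$

(ii) Any randomized algorithm using at most $c_0\log^n(1/\epsilon)$ evaluations finds a point with $\|F\|\le\epsilon$ with probability at most $1/2$.

By (3.1), Assumption 2.1 holds with $\Phi=I$ and $\theta=(1-\eta)/\sqrt n$. In this section, subscripts on $u$ and $F$ denote coordinates.

### 3.1 A family of nested problems

For small $\lambda>0$ and $1\le j\le n$, put
$$a_j=\lambda^{2j-2},\qquad w_j=\lambda a_j,\qquad h_j=na_j.$$
Assign independent values, uniform on $[0,a_j]$, to the nodes of $h_j\mathbb Z^{j-1}$. Let $g_j:\mathbb R^{j-1}\to[0,a_j]$ be their multilinear interpolant. It is $1$-Lipschitz in the maximum norm, and $g_1$ is a random constant.

Let $\psi_j(u)$ be $(u_j-g_j(u_1,\dots,u_{j-1}))/w_j$ truncated to $[-1,1]$. With $\mu=\eta/(3n)$ and $\nu=w_n/(2n^2)$, define
$$
P_j:=\prod_{i>j}(1-|\psi_i|),\qquad f_j:=-\psi_jP_j,\qquad F_j:=\nu\mu^{n-j}f_j.
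$$
Since $P_{j-1}=P_j-|f_j|$, we have
$$\sum_{i>j}|f_i|=1-P_j,\qquad0\le j\le n. \tag{3.2}$$
Choose $\lambda$ so that $\epsilon=\nu\mu^{n-1}/(2n)$. Then $\log(1/\lambda)$ is comparable to $\log(1/\epsilon)$. By (3.2), $\|F(u)\|\le\epsilon$ forces $|\psi_j(u)|<1$ for every $j$.

*Proof of Theorem 3.1(i).* Each $f_j$ is $(2n/w_n)$-Lipschitz in the maximum norm, so $F$ is $1$-Lipschitz. By (3.2), $\|F\|\le\nu$. Solving $u_j=g_j(u_1,\dots,u_{j-1})$ successively gives a zero in $[0,1]^n$.

For (3.1), let $\Delta$ denote the difference between values at $u$ and $v$, and put $D=\|\Delta u\|_\infty>0$. Exchanging $u$ and $v$ if necessary, choose $j$ with $\Delta u_j=D$. Then $\Delta\psi_j\ge0$, so (3.2) gives
$$\Delta f_j\le|\Delta P_j|\le\sum_{i>j}|\Delta f_i|,\qquad\text{and hence}\qquad\Delta F_j\le\mu\sum_{i>j}|\Delta F_i|.$$
If (3.1) failed, we would have $t\Delta F_j>\eta D$ and $t|\Delta F_i|<2D$ for all $i$. This would give $\eta<2n\mu$, which is false. ∎

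### 3.2 The number of evaluations

*Proof of Theorem 3.1(ii).* Fix the random choices of the algorithm and count its output as a query. Suppose it makes at most $T\le\log^n(1/\lambda)$ queries.

Let $\mathcal Q_j$ be the set of queries with $P_j>0$. Success requires $\mathcal Q_0\ne\emptyset$. An answer depends on $g_j$ only if the query lies in $\mathcal Q_j$, and then only through $\psi_j$. Let $d_j$ denote the maximum-norm distance in the first $j$ coordinates, with $d_0=0$.

**Step 1: Grouping the queries.** Put $r_n=0$ and $r_{j-1}=(6T+2)h_j$. For small $\lambda$, we have $r_j\le w_j/2\le h_j$ for $1\le j\le n$.

A query in $\mathcal Q_j$ is a *$j$-leader* if its $d_j$-distance from every earlier $j$-leader exceeds $r_j$. Otherwise it *follows* an earlier $j$-leader within that distance. Let $\ell_j$ be the number of $j$-leaders.

For $j\ge1$, call a $j$-leader *near* if $|u_j-g_j(u_1,\dots,u_{j-1})|\le2w_j$. A leader that is not near has $\psi_j=\pm1$, and all its followers have the same value. So every query in $\mathcal Q_{j-1}$ is a near $j$-leader or follows one.

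Call a near $j$-leader *fresh* if no earlier near $j$-leader is within $d_{j-1}$-distance $3h_j$. Every query in $\mathcal Q_{j-1}$ is within $d_{j-1}$-distance $(3T+1)h_j$ of a fresh $j$-leader. By the choice of $r_{j-1}$,
$$\ell_{j-1}\le\#\{\text{fresh $j$-leaders}\}. \tag{3.3}$$

**Step 2: Fresh leaders are expensive.** Say that a $j$-leader *touches* a node $\zeta$ of $g_j$ if its first $j-1$ coordinates are within $2h_j$ of $\zeta$. Each leader touches at most $5^n$ nodes. Any query in $\mathcal Q_j$ at which $g_j$ depends on the value at $\zeta$ is, or follows, a leader touching $\zeta$.

Put $k=\lfloor\frac12\log_2(1/\lambda)\rfloor$. Call $\zeta$ *bad* if it is the nearest node of a fresh leader that is among the first $k$ leaders touching $\zeta$. Ties for the nearest node are broken by a fixed rule. By freshness, no earlier leader touching $\zeta$ is near.

Condition on all random values except the one at $\zeta$. This determines whether $\zeta$ is ever touched. Until a near leader touches $\zeta$, the run depends on the remaining value only through the signs $\psi_j$ of the leaders touching $\zeta$. So there are fewer than $2^k$ possible positions for the leader that makes $\zeta$ bad.

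At each such position, the interpolation weight of $\zeta$ is at least $2^{-n}$. The position is therefore near with probability at most $2^{n+2}\lambda$. Summing over nodes and over $j$, the probability that a bad node exists is at most
$$n\,5^nT\,2^{k+n+2}\lambda,$$
which is less than $1/2$ for small $\lambda$.

**Step 3: Conclusion.** Suppose there is no bad node. Distinct fresh $j$-leaders have distinct nearest nodes, and each of these nodes is touched by more than $k$ leaders. By (3.3), $k\,\ell_{j-1}\le5^n\ell_j$ for every $j$. Success gives $\ell_0\ge1$, and hence
$$T\ge\ell_n\ge(k/5^n)^n.$$
This is impossible with at most $c_0\log^n(1/\epsilon)$ evaluations when $c_0$ is small enough. ∎

**Remark 3.2.** For self-maps of a cube that are nonexpansive in the maximum norm, (3.1) holds with $\eta=0$, and $O(\log(1/\epsilon))$ evaluations suffice in fixed dimension [7]. Theorem 3.1 shows that allowing any $\eta>0$ raises the exponent from $1$ to at least $n$.

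## 4 Conclusion

Anderson acceleration can be globalized without a convergent base iteration. Under a resolvent condition that permits arbitrary expansion, the proposed method reaches residual $\epsilon$ in an expected $O(\log^{2n}(1/\epsilon))$ evaluations and needs no information about the problem. It eventually coincides with pure AA whenever pure AA converges $r$-linearly near an isolated solution. When $H/\epsilon$ is bounded, the complexity of the class is of exact order $\log^n(LR/\epsilon)$. For general $H$, the optimal exponent lies between $n$ and $2n$, and we have not determined it.

These are complexity results in exact arithmetic. The constants grow rapidly with $n$, so the search is not a practical solver for large problems. Whether a deterministic method attains the same bound remains open.
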